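# The Price of Separating Sampling from Updating for Age of Information with a Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much age of information (AoI) is lost when the sampling at a relay ignores the links that follow it. All results concern the long-run weighted average AoI in the limit of many sensors, drawn from finitely many classes with arbitrary weights and error probabilities. With one relay, sampling that minimizes the relay's own AoI, followed by the best updating, is within a factor $(1+\sqrt2)/2$ of the joint optimum, and this constant is sharp. When each hop has a common error probability, we determine the factor exactly. Its maximum is $9/8$, which disproves the claim that greedy scheduling is optimal in error-prone symmetric networks. Over a chain of $H$ hops, periodic timetables optimized hop by hop lose a worst-case factor $(1+o(1))\sqrt{3H/8}$. Nevertheless, a design in which no hop knows anything about later hops achieves any factor above $1/\ln^2 2\approx2.081$ for every $H$, and no smaller constant works for all $H$.

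**Index Terms.** Age of information, relay networks, scheduling policy, separation, competitive ratio.

## I. Introduction

Sensors often reach their destinations through a shared relay. The relay makes two decisions in every slot: which sensors to sample and which destinations to update. Both affect the age of information (AoI), the time since the freshest available status was generated [2].

Song, Gündüz and Choi [1] posed the joint problem and solved it for equal weights, error-free links and equally many channels on both hops. In that setting, their optimality condition says that an optimal policy must also minimize the AoI at the relay. Their optimal greedy policy accordingly samples without looking at the destinations. For general networks they turn to reinforcement learning over joint decisions.

This raises a question: **how much is coordination between the two decisions worth?** A sampler that ignores the second hop is attractive, because the hops may belong to different operators and the relay may itself serve as a cache. We answer the question in the limit of many sensors from finitely many classes. Our contributions are as follows.

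- When the ratio of the two hop capacities is the same for all sensors, we find the exact loss of relay-optimal sampling. The loss can reach $9/8$, so Theorem 4 of [1] is false as stated.
- For arbitrary weights, error probabilities and channel numbers, we prove that the worst-case loss is exactly $(1+\sqrt2)/2$.
- For a chain of $H$ hops, we prove that periodic timetables optimized hop by hop have worst-case loss $(1+o(1))\sqrt{3H/8}$.
- We show that this growth is avoidable without downstream information. The best guarantee available without such information is at most $1/\ln^22$ and tends to $1/\ln^22$ as $H\to\infty$.

### A. Related Work

For one hop, Kadota et al. [3] proved a square-root lower bound and the optimality of maximum-age-first scheduling in symmetric networks. Sun and Kompella [4] extended the latter to several channels. For a single flow with exponential service times, one policy is optimal at all nodes of a multi-hop network simultaneously [5].

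The closest works besides [1] are [6] and [7]. Ayan et al. [6] showed that in an error-free symmetric two-hop network it is optimal to copy the schedule of the narrower hop. Arafa and Ulukus [7] showed that optimal policies for a single energy-harvesting source and relay are not separable. Zakeri et al. [8] designed joint policies for multi-source relaying, and Tripathi et al. [9] optimized stationary randomized policies over several hops. To our knowledge, the worst-case loss from separation has not been determined before.

We borrow several tools. Nested periods and power-of-two rounding with a random offset come from inventory theory [10], [11]. Our rule for accumulating prices follows the online primal-dual method [12], and the shrinking sets in our last lower bound resemble the triangular instance of [13].

Section II gives the model and Section III the quantities of interest. Section IV contains the results and proofs. Section V evaluates examples, and Section VI concludes.

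## II. System Model

There are $J$ classes of $n$ processes each, so $K=nJ$. Status updates travel from the sensors (node $0$) through relays $1,\dots,H-1$ to the destinations (node $H$). In each slot, hop $i$ may carry at most $c_i$ processes from node $i-1$ to node $i$. A transmission of a class-$j$ process on hop $i$ fails with probability $p_{ij}<1$, independently of everything else, and the outcome is known at the end of the slot.

Let $g_{ik}(t)$ be the AoI of process $k$ at node $i$. We set $g_{0k}(t)=0$, and $g_{ik}(1)=1$ for $i\ge1$. After a success on hop $i$ in slot $t$,
$$g_{ik}(t+1)=g_{i-1,k}(t)+1 .$$
Otherwise the AoI grows by one. For $H=2$ this is the model of [1], and we write $S=c_1$, $U=c_2$, $p_j=p_{1j}$ and $q_j=p_{2j}$.

Each class-$j$ process has weight $w_j/n$, where $w_j>0$. The links enter our results only through
$$a_{ij}=\frac1{c_i(1-p_{ij})}.$$
Every positive matrix $(a_{ij})$ arises with $c_i=1$ after multiplication by a large constant. This multiplication only changes the unit of time below and leaves all ratios unchanged. We therefore specify examples by $w$ and $a$.

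## III. Problem Formulation

A *policy* $\pi$ specifies, for every $n$, a causal and possibly randomized scheduling rule. With $j(k)$ the class of process $k$, put
$$V_i=\frac1T\sum_{t=1}^T\sum_k\frac{w_{j(k)}}n\,\mathbb E\,g_{ik}(t),\qquad v_i(\pi)=\limsup_{n\to\infty}\limsup_{T\to\infty}\frac2nV_i .$$
Let $v_i^*=\inf_\pi v_i(\pi)$. The normalization makes a class that is refreshed every $nd$ slots cost $w_jd$.

**Definition 1.** For $H=2$, a policy is *relay-optimal* if $v_1(\pi)=v_1^*$. The *price of separation* of a network is
$$\Pi=\frac{\inf\{v_2(\pi):\pi\text{ is relay-optimal}\}}{v_2^*}.$$

**Definition 2.** A *forward design* assigns a policy to every network so that the decisions on hop $i$ depend only on $n$, the weights, the parameters and history of hops $1,\dots,i$, and private randomness. Let $\beta_H$ be the infimum, over forward designs, of the worst ratio $v_H/v_H^*$ over networks with $H$ hops.

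Definition 1 restricts what the sampler optimizes. Definition 2 restricts only what each hop knows.

## IV. Price of Separation

### A. Timetables and lower bounds

A *timetable* splits the classes into finitely many *streams*. Stream $\sigma$ has a share $m_\sigma$ of its class and periods $d_{1\sigma},\dots,d_{H\sigma}>0$, each an integer multiple of the preceding one. It inherits $w$ and $a$ from its class. The load of hop $i$ and the cost at node $i$ are
$$\ell_i=\sum_\sigma \frac{m_\sigma a_{i\sigma}}{d_{i\sigma}},\qquad C_i=\sum_\sigma m_\sigma w_\sigma d_{i\sigma}.$$
The timetable is *feasible* if all loads are at most one.

**Lemma 1.** For every feasible timetable there is a policy with $v_i\le C_i$ for all $i$. If the timetable is built one hop at a time from upstream data, this yields a forward design.

*Proof.* Use frames of $L=\lceil\sqrt n\rceil$ slots, and let $\epsilon=n^{-1/8}$. Number the processes of each class, and let each stream be an interval of $m_\sigma n+O(1)$ numbers. Streams that are split at later hops are split into subintervals. Put
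$$\tau_{1\sigma}=\lceil(1+3\epsilon)nd_{1\sigma}/L\rceil,\qquad \tau_{i\sigma}=\tau_{1\sigma}d_{i\sigma}/d_{1\sigma}.$$
List process number $l$ on hop $i$ in the frames $f\equiv l+i\pmod{\tau_{i\sigma}}$. Listed processes take free channels in order, and each keeps its channel until it succeeds or the frame ends. These decisions use no downstream data.

A list contains $O(L)$ independent geometric service times, whose total mean is at most $c_iL/(1+3\epsilon)+O(1)$. The list is finished by the total service time divided by $c_i$, plus the longest service time. By Chebyshev's inequality, the first term is at most $(1-\epsilon)L$ and the second at most $\epsilon L$, except with probability $\delta=O(1/(\epsilon^2L))\to0$.

A process listed on hop $i$ in frame $f$ was listed on hop $i-1$ in frame $f-1$. Hence, with probability at least $1-H\delta$, its AoI at node $i$ is at most $HL$ when frame $f$ ends. For large $n$, successive such events involve disjoint frames and are independent. The average AoI is therefore at most
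$$HL+1+\tau_{i\sigma}L\left(\tfrac12+O(\delta)\right)=\tfrac12nd_{i\sigma}+o(n).\qquad\blacksquare$$

For lower bounds, fix a policy, $n$ and $T$. The time stamps $t-g_{ik}(t)$, $t\le T$, cut $[0,T]$ into pieces. Call this partition $\mathcal P_{ik}$, and measure the lengths $Y$ of its pieces in units of $n$ slots. Define
$$\langle f\rangle_{ij}=\frac1T\,\mathbb E\sum_{k\text{ in class }j}\ \sum_{Y\in\mathcal P_{ik}}f(Y).$$
Then $\langle Y\rangle_{ij}=1$, and the Cauchy–Schwarz inequality gives $\langle Y^2\rangle_{ij}\ge1/\langle1\rangle_{ij}$.

**Lemma 2.** For $i\ge2$, $\mathcal P_{i-1,k}$ refines $\mathcal P_{ik}$. For all $i\ge 1$,
$$\frac2nV_i\ge\sum_jw_j\langle Y^2\rangle_{ij},\qquad \sum_ja_{ij}\langle1\rangle_{ij}\le1+o(1),\tag{1}$$
where $o(1)\to0$ as $T\to\infty$.

*Proof.* Every stamp held at node $i\ge2$ was also held at node $i-1$. If $(s,s']$ is a piece and $t$ is a slot in it, then $g_{ik}(t)\ge t-s$. The piece thus contributes at least $(s'-s)^2/2$, which gives the first inequality.

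The number of pieces is at most one plus the number of successes. The expected number of class-$j$ successes is $1-p_{ij}$ times the expected number of attempts, and there are at most $c_iT$ attempts in all. This gives the second inequality. $\blacksquare$

These lemmas identify the joint optimum:
$$v_h^*=\min\Big\{\sum_jw_jz_j:\ z>0,\ \sum_j\frac{a_{ij}}{z_j}\le1\text{ for all }i\le h\Big\}.\tag{2}$$
Indeed, for any policy, $z_j=1/\langle1\rangle_{hj}$ is feasible up to a factor $1+o(1)$, and $\langle Y^2\rangle_{hj}\ge z_j$. Conversely, use period $z_j$ on hops $1,\dots,h$ and large multiples of it afterwards.

We next define *hop-by-hop timetables*. Hop $i$ chooses a price $\nu_i\ge0$ and sets $b_{ij}=\nu_ia_{ij}/w_j$.

- Hop $1$ takes $d_{1j}=\sqrt{b_{1j}}$, with $\nu_1$ chosen so that $\ell_1=1$. This solves (2) for $h=1$, so $C_1=v_1^*$.
- On hop $i\ge2$, a stream with previous period $d$ takes a multiple $rd$, $r\ge1$, that minimizes $rd+b_{ij}/(rd)$. A stream with two minimizers may be split between them. The price and the splits are chosen so that $\ell_i\le1$, with equality if $\nu_i>0$.

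Such a choice exists. As the price grows, the load falls to zero in jumps, and splitting interpolates each jump. Since the choice minimizes $C_i+\nu_i\ell_i$, no other feasible choice of multiples has smaller $C_i$. By Lemma 1, hop-by-hop timetables give a forward design.

The integer $r$ is a minimizer exactly when $r(r-1)d^2\le b_{ij}\le r(r+1)d^2$. With $d_0=0$, every stream therefore satisfies
$$b_i=d_i(d_i+\theta_id_{i-1})\quad\text{for some }\theta_i\in[-1,1].\tag{3}$$
Call hop $i\ge2$ *tie-free* if all its minimizers are unique, as they are when $|\theta_i|<1$.

The next lemma shows that adaptive and aperiodic policies cannot improve on these timetables.

**Lemma 3.** Let $h\ge2$, and take a hop-by-hop timetable in which every hop $i$ with $2\le i<h$ is tie-free. Every policy with $v_i\le C_i$ for all $i<h$ has $v_h\ge C_h$.

*Proof.* No class is split before hop $h$. For a fixed class and $i\le h$, let $\psi_i=d_i+b_i/d_i$, which does not depend on the choice of minimizer. Put $\phi_i(Y)=Y^2+b_i-\psi_iY$. Then $\phi_1(Y)=(Y-d_1)^2$.

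For $i\ge2$, write $d=d_{i-1}$. The function $\phi_i$ is nonnegative at the positive multiples of $d$. If $i<h$, it vanishes at only one of them, namely $d_i$. So there is $\kappa\in[0,1)$, positive if $i<h$, such that
$$F(Y)=\phi_i(Y)-\kappa(Y-d_i)^2$$
is nonnegative at all these multiples. We use the same $\kappa$ for all classes.

We claim that for every $\eta>0$ there is $M$ such that, whenever $Y=X_1+\dots+X_r$ with all $X_s>0$,
$$F(Y)\ge-\eta Y-M\sum_s(X_s-d)^2.\tag{4}$$
Since $\kappa<1$, we have $F\ge0$ beyond some $Y_0$, so assume $Y\le Y_0$. Suppose the sum of squares is at most $\delta^2$, where $\delta\le d/2$. Then every $X_s\ge d/2$, so $r\le2Y_0/d$ and $|Y-rd|\le\sqrt r\,\delta$. For small $\delta$, uniform continuity gives $F(Y)\ge-\eta d/2\ge-\eta Y$. If instead the sum exceeds $\delta^2$, then (4) holds with $M=\delta^{-2}\max_{[0,Y_0]}|F|$.

Apply (4) to each piece of $\mathcal P_{ik}$ and its subpieces in $\mathcal P_{i-1,k}$. Put $e_i=\sum_jw_j\langle(Y-d_{ij})^2\rangle_{ij}$. Since $\sum_jw_j\psi_{ij}=C_i+\nu_i$, (1) gives
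$$\frac2nV_i\ge C_i+\kappa e_i-\eta\sum_jw_j-Me_{i-1}-o(1).$$
For $i=1$ this holds with $\kappa=1$ and without the $\eta$ and $M$ terms.

Take upper limits in $T$ and then in $n$, and let $\eta\to0$. By induction, the upper limit of $e_i$ is zero for every $i<h$. The inequality for $i=h$ then gives $v_h\ge C_h$. $\blacksquare$

For $H=2$ the tie-free condition is vacuous. Lemmas 1 and 3 thus give
$$\Pi=C_2/v_2^*,\tag{5}$$
and this value is attained by a sampler that knows nothing about the second hop.

### B. Symmetric network with one relay

**Theorem 1 (Exact price for a common capacity ratio).** Let $H=2$, with arbitrary weights. Suppose that
$$R=\frac{S(1-p_j)}{U(1-q_j)}$$
is the same for all classes, and let $f$ be its fractional part. Then
$$\Pi=\begin{cases}1,&R\le1,\\ 1+f(1-f)/R^2,&R\ge1.\end{cases}$$
The maximum is $9/8$, attained at $R=4/3$.

*Proof.* Here $a_{2j}=Ra_{1j}$, so (2) gives $v_2^*=\max(1,R)\,C_1$. If $R\le1$, the multiple $r=1$ is feasible and $C_2=C_1$.

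Otherwise let $s=\lfloor R\rfloor$. Since $b_{2j}/d_{1j}^2$ is the same for all classes, one price makes both $s$ and $s+1$ minimizers for every class. Split each class between them so that $1/r$ has mean $1/R$, which gives load one. Both values satisfy $r=2s+1-s(s+1)/r$. Hence
$$C_2=\big(2s+1-s(s+1)/R\big)C_1,$$
and (5) gives the formula.

For $1\le R\le2$ the formula equals $(3R-2)/R^2$, which is largest at $R=4/3$. For $R\ge2$ it is at most $17/16$. $\blacksquare$

Theorem 4 of [1] asserts that the greedy policy is optimal for equal weights and all common error probabilities $p,q\in[0,1)$. Take $S=U=1$, $p=0$ and $q=1/4$, with weights $1/K$. The greedy sampler serves the sensors in turn and is relay-optimal. By Theorem 1, its normalized AoI $v_2$ is at least $3/2$ under every updating rule. This corresponds to an average AoI of $3K/4$, whereas the optimum is $(2/3+o(1))K$.

The optimum is reached within the class of stationary policies used in [1]. Among destinations for which the relay has a newer status, update the stalest. Among all other processes, sample the one with the stalest destination, breaking ties by index in both steps. Deliveries are then cyclic, and each has mean delay $O(1)$. A cycle is a sum of $K$ geometric times of mean $4/3$, so the average AoI is $2K/3+O(1)$.

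The assertion therefore fails for arbitrarily large $K$ and $T$. The error-free results of [1] have $R=1$ and are unaffected.

### C. General network with one relay

We first reduce the worst case to an inequality about a single stream. A *path* consists of periods $d_1,\dots,d_H>0$, each an integer multiple of the preceding one, and numbers $\theta_i\in[-1,1]$. With $d_0=0$, define
$$G_i=(d_i+\theta_id_{i-1})(d_i-1).$$

**Lemma 4.**

(a) Suppose that $\lambda_1,\dots,\lambda_H\ge0$ and $d_H-\sum_i\lambda_iG_i\le\rho$ on every path. Then every hop-by-hop timetable has $C_H\le\rho v_H^*$.

(b) Suppose that a finitely supported distribution on paths has $\mathbb E\,G_i<0$ for all $i$. Then some network has a hop-by-hop timetable, tie-free at every hop, with $C_H\ge(\mathbb E\,d_H)\,v_H^*$.

*Proof.* (a) Let $z$ attain $v_H^*$ in (2). Dividing the periods of a class-$j$ stream by $z_j$ gives a path. By (3), on this path
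$$z_jG_i=b_{ij}\,(1/z_j-1/d_{i\sigma}).$$
Multiply the assumed inequality by $m_\sigma w_jz_j$ and sum over streams:
$$C_H\le\rho v_H^*+\sum_i\lambda_i\nu_i\Big(\sum_j\frac{a_{ij}}{z_j}-\ell_i\Big).$$
Each term of the last sum is nonpositive, because $\ell_i=1$ whenever $\nu_i>0$.

(b) Shrinking the $\theta_i$ slightly preserves the strict inequalities, so assume $|\theta_i|<1$. Create one class for each path, with weight $w_j$ equal to its probability. Define $b_{ij}>0$ by (3), and put
$$\nu_i=\sum_jw_jb_{ij}/d_{ij},\qquad a_{ij}=w_jb_{ij}/\nu_i.$$
All loads equal one, so the paths form a tie-free hop-by-hop timetable with $C_H=\mathbb E\,d_H$. Moreover, $\sum_ja_{ij}-1=\mathbb E\,G_i/\nu_i<0$. Thus $z\equiv1$ is feasible in (2), and $v_H^*\le1$. $\blacksquare$

**Theorem 2 (Worst-case price for one relay).** Over all networks with $H=2$,
$$\sup\Pi=\frac{1+\sqrt2}2 .$$
The supremum is approached with two classes, $S=U=1$, and a common error probability on the first hop.

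*Proof.* Put $\rho=(1+\sqrt2)/2$ and $\lambda=\sqrt2-1$. We apply Lemma 4(a) with $\lambda_1=\lambda$ and $\lambda_2=1$.

Write $d_1=d$ and $d_2=rd$. The expression $d_2-G_2-\lambda G_1$ is linear in $\theta_2$, so it suffices to check $\theta_2=\pm1$. With $s=r$ or $s=r-1$ respectively, it equals
$$(2s+1+\lambda)d-(s^2+s+\lambda)d^2\le\frac{(2s+1+\lambda)^2}{4(s^2+s+\lambda)}.$$
The right side is at most $\rho$, because for every integer $s\ge0$,
$$4\rho(s^2+s+\lambda)-(2s+1+\lambda)^2=2\lambda s(s-1)\ge0 .$$
By (5), $\Pi\le\rho$.

For sharpness, take
$$w=(\lambda^2,1),\qquad (a_{11},a_{12})=(\tfrac12,\tfrac12),\qquad (a_{21},a_{22})=(\mu,1).$$
The vector $z=(1+\mu,1+\mu)$ is feasible, so $v_2^*\le(1+\mu)(4-2\sqrt2)$.

The relay-optimal periods are $1+1/\sqrt2$ and $1/\sqrt2$. On the second hop, each period of class 2 has the form $d=r/\sqrt2$. It satisfies $d\ge3/\sqrt2-1/d$, since $(r-1)(r-2)\ge0$. Feasibility bounds the mean of $1/d$ over this class by one. Therefore
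$$C_2\ge\lambda^2\big(1+1/\sqrt2\big)+3/\sqrt2-1=\sqrt2 .$$
As $\mu\to0$, the resulting lower bound on $\Pi$ tends to $\sqrt2/(4-2\sqrt2)=\rho$. $\blacksquare$

The example combines two losses. The sampler spends capacity on a class that the second hop cannot keep up with, and its period for that class does not divide the best updating period. Some loss persists for every sampler that ignores the second hop.

**Proposition 1.** We have $9/8\le\beta_2\le(1+\sqrt2)/2$.

*Proof.* The upper bound follows from Theorem 2 and the forward design attaining (5).

For the lower bound, take $w=(1,1)$ and first-hop coefficients $(\frac12,\frac12)$. Consider the two networks with second-hop coefficients $(\mu,2)$ and $(2,\mu)$. A forward design samples identically in both, and (1) gives
$$\langle Y^2\rangle_{11}+\langle Y^2\rangle_{12}\ge2-o(1).$$
At the destinations, the class with coefficient $\mu$ costs at least as much as it does at the relay. The other class costs at least $2-o(1)$. The two values of $v_2$ thus sum to at least $6$, so one of them is at least $3$.

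In the first network $z=(1+3\mu/2)(2/3,\,2)$ is feasible, and the second network is symmetric. Hence $v_2^*\le(1+3\mu/2)\cdot8/3$ in both. Let $\mu\to0$. $\blacksquare$

### D. Chain of relays

Let $\rho_H$ be the supremum of $C_H/v_H^*$ over networks with $H$ hops and their hop-by-hop timetables.

**Theorem 3 (Hop-by-hop optimization).** For every $H\ge2$,
$$\rho_H\le1+\sqrt{3H/8}.$$
As $H\to\infty$, there are networks with a hop-by-hop timetable for which $C_H\ge(1-o(1))\sqrt{3H/8}\,v_H^*$. In these networks, every policy with $v_i\le C_i$ at all relays has $v_H\ge C_H$.

*Proof.* For the upper bound, put $\alpha=\sqrt{3/8}$ and $\lambda_i=\alpha/\sqrt{H-i+1}$. Given a path, let $h$ be the number of indices $i\ge1$ with $d_i\le1$.

For $i\le h$ we have $-G_i\le2d_i(1-d_i)\le1/2$. Therefore
$$-\sum_{i\le h}\lambda_iG_i\le\alpha\big(\sqrt H-\sqrt{H-h}\big).\tag{6}$$
If $h=H$, then $d_H\le1$ and we are done.

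For $i>h$ we have $G_i\ge(d_i-d_{i-1})(d_i-1)\ge0$. Either $d_i=d_{i-1}$ or $d_i\ge2d_{i-1}$, so
$$G_i\ge\tfrac23(d_i^2-d_{i-1}^2)-(d_i-d_{i-1}).$$
Since $d_h\le1$, summing gives $\sum_{i>h}G_i\ge\frac23d_H^2-d_H$. The $\lambda_i$ increase, so with $\lambda=\lambda_{h+1}\le\alpha$,
$$d_H-\sum_{i>h}\lambda_iG_i\le(1+\lambda)d_H-\tfrac23\lambda d_H^2\le\frac{3(1+\lambda)^2}{8\lambda}\le\alpha\sqrt{H-h}+1.$$
Add (6) and apply Lemma 4(a).

For the lower bound, fix $\eta\in(0,1)$ and an integer $Q\ge1$, and let $H$ be large. Put
$$N=\lfloor(1-\eta)H\rfloor,\quad F_h=\sqrt{1-h/H},\quad W_h=F_{h-1}-F_h,\quad \omega=\tfrac23+\tfrac134^{-Q}.$$
For $1\le h\le N$, let $D_h$ be the largest multiple of $2^Q$ such that
$$\omega W_hD_h^2\le(1-\eta)F_h/2.$$
Uniformly in $h\le N$, we have $W_hF_h=(1-o(1))/(2H)$ and $F_h^2\ge\eta$. In particular $D_h>0$.

Path $h$ has probability $W_h$ and three stages.

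1. It *waits* through hop $h$, with $d_i=1/2$ and $\theta_i=1$.
2. It *climbs*, with $d_{h+1+l}=2^{l-Q}D_h$ for $0\le l\le Q$ and $\theta_i=-1$.
3. It stays at $D_h$, with $\theta_i=-1$.

One more path, of probability $F_N$, waits at every hop.

All paths have $G_1=-1/4$. At a later hop, a waiting path has $G_i=-1/2$ and a path in its third stage has $G_i=0$. During a climb, $G_i\le4^{-Q}D_h^2$ for $l=0$ and $G_i\le\frac124^{l-Q}D_h^2$ for $l\ge1$. These coefficients of $D_h^2$ sum to $\omega$.

Fix $i\ge2$ and let $h'=\min(i-1,N)$. The waiting paths have total probability $F_{h'}$. The climbing paths have distinct values of $l$ and satisfy $h'-Q\le h\le h'$, so $F_h=(1+o(1))F_{h'}$. Hence
$$\mathbb E\,G_i\le-\tfrac12F_{h'}+\tfrac12(1-\eta)(1+o(1))F_{h'}<0.$$
Finally,
$$\mathbb E\,d_H\ge\sum_{h=1}^N\sqrt{\frac{(1-\eta)W_hF_h}{2\omega}}-2^Q=(1-o(1))(1-\eta)^{3/2}\sqrt{\frac H{4\omega}}.$$
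Apply Lemma 4(b), and then let $\eta\to0$ and $Q\to\infty$. The timetable is tie-free, so Lemma 3 gives the last assertion. $\blacksquare$

Theorem 3 might suggest that long chains need downstream information. We now show that this information is worth only a constant factor. Identifying the constant requires an inequality for arbitrary nested partitions.

**Lemma 5.** Let $\gamma=2/\ln^22$. Let $\mathcal P_1,\dots,\mathcal P_H$ be partitions of an interval of length $I$ into finitely many subintervals, each refining the preceding one. Then
$$\sum_{m=1}^H\sum_{Y\in\mathcal P_m}Y^2+\gamma\left(|\mathcal P_1|+\sum_{m=2}^H\frac{|\mathcal P_m|}{m(m-1)}+\frac{|\mathcal P_H|}H\right)\ge\gamma I\ln\frac H\gamma.$$

*Proof.* Obtain $\mathcal P_H$ from $\mathcal P_1$ by inserting cut points one at a time, in order of first appearance. Suppose a point first appears in $\mathcal P_m$ and splits a piece into lengths $x$ and $y$. It contributes $2xy(m-1)$ to the excess of the double sum over $H\sum_{\mathcal P_H}Y^2$. It also contributes $\gamma/(m-1)$ to the remaining terms.

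The sum of these two contributions is at least
$$2\sqrt{2\gamma xy}=2\gamma\ln2\,\sqrt{xy}\ge\gamma\big[(x+y)\ln(x+y)-x\ln x-y\ln y\big].$$
The last step is the binary entropy bound
$$-u\ln u-(1-u)\ln(1-u)\le2\ln2\,\sqrt{u(1-u)},$$
which follows from the bound $(\ln2)\,(4u(1-u))^{1/\ln4}$ of [14].

The brackets telescope, so the left side of the lemma is at least
$$\gamma\sum_{\mathcal P_1}(1+Y\ln Y)+\sum_{\mathcal P_H}\big(HY^2-\gamma Y\ln Y\big).$$
The first sum is nonnegative. Each term of the second is at least $\gamma Y\ln(H/\gamma)$, because $\ln(HY/\gamma)\le HY/\gamma$. $\blacksquare$

**Theorem 4 (Optimal guarantee without downstream information).** For every $\epsilon>0$ there is a forward design with
$$v_i\le\Big(\frac1{\ln^22}+\epsilon\Big)v_i^*$$
at every node $i$ of every chain. Moreover,
$$\frac1{\ln^22}-O\Big(\frac1{\ln H}\Big)\le\beta_H\le\frac1{\ln^22}.$$

*Proof.* The design accumulates the prices of earlier hops. Start from $z_{0j}=0$ and set
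$$z_{ij}^2=z_{i-1,j}^2+\nu_ia_{ij}/w_j,$$
where $\nu_i\ge0$ is the least price with $\sum_ja_{ij}/z_{ij}\le1$. Equality holds whenever $\nu_i>0$, so
$$\nu_i=\sum_jw_j\frac{z_{ij}^2-z_{i-1,j}^2}{z_{ij}}\le2\sum_jw_j(z_{ij}-z_{i-1,j}).$$
Fix a node $h$ and let $Z=\sum_jw_jz_{hj}$. Then $\sum_{i\le h}\nu_i\le2Z$. If $z^*$ attains (2), the Cauchy–Schwarz inequality gives
$$Z^2\le v_h^*\sum_j\frac{w_jz_{hj}^2}{z_j^*}=v_h^*\sum_{i\le h}\nu_i\sum_j\frac{a_{ij}}{z_j^*}\le2Zv_h^*.$$
Thus $Z\le2v_h^*$.

To make the periods nested, fix an integer $N$ and put $s=\frac1N\sum_{u=0}^{N-1}2^{-u/N}$. Split each class into equal streams $u=0,\dots,N-1$. On hop $i$, the period of stream $u$ is $s$ times the least number $2^{l+u/N}\ge z_{ij}$ with $l\in\mathbb Z$. Since $z_{ij}$ is nondecreasing in $i$, successive periods have integer ratios.

The $N$ periods of class $j$ are $sz_{ij}2^{(u+\varphi)/N}$ in some order, for some $\varphi\in[0,1)$. Their reciprocals have mean at most $1/z_{ij}$, so the timetable is feasible. Their mean is at most $2s^2z_{ij}$, so $C_h\le4s^2v_h^*$. As $N\to\infty$, $s\to1/(2\ln2)$. Lemma 1 now gives the upper bound.

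For the lower bound, take $H$ classes of weight one in a uniformly random order $j_1,\dots,j_H$, and let $A_m=\{j_1,\dots,j_m\}$. On hop $i=H+1-m$, set
$$a_{ij}=\begin{cases}2/(m(m+1)),&j\in A_m,\\ H^{-3},&j\notin A_m.\end{cases}$$
The choice $z_{j_m}=(1+1/H)/m$ is feasible in (2). Hence $v_H^*\le\ln H+2$ for every order.

Under a forward design, the behavior of hops $1,\dots,H+1-m$ depends on the order only through $A_m,\dots,A_H$. Given these sets, both $j_m$ and $j_1$ are uniform on $A_m$. Write $\langle\cdot\rangle_m$ for $\langle\cdot\rangle_{H+1-m,\,j_1}$ averaged over the order.

The cost of class $j_m$ at node $H$ is bounded below by its mean square term at node $H+1-m$, by Lemma 2. Averaging (1) over the order therefore gives
$$\mathbb E\Big[\frac2nV_H\Big]\ge\sum_{m=1}^H\langle Y^2\rangle_m,\qquad \langle1\rangle_m\le\frac{m+1}2+o(1).$$
For each process of class $j_1$, the partitions indexed by $m$ are nested as in Lemma 5. Consequently,
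$$\sum_{m=1}^H\langle Y^2\rangle_m\ge\gamma\ln\frac H\gamma-\frac\gamma2\sum_{m=2}^H\frac{m+1}{m(m-1)}-O(1)=\frac{\ln H}{\ln^22}-O(1).$$
There are finitely many orders, so for at least one of them $v_H$ is at least this large. Dividing by $\ln H+2$ completes the proof. $\blacksquare$

## V. Numerical Results

The following values are evaluations of the formulas above, not simulations. Theorem 1 shows that the price of separation is not monotone in the capacity ratio.

| $R$ | $\le1$ | $4/3$ | $3/2$ | $2$ | $5/2$ | $3$ |
|---|---|---|---|---|---|---|
| $\Pi$ | 1 | 1.125 | 1.111 | 1 | 1.040 | 1 |

The next table describes the extremal network of Theorem 2 as $\mu\to0$. Joint scheduling accepts about 17% more AoI at the relay and removes about 17% at the destinations.

| Design | Sampling periods | Relay cost | Destination cost |
|---|---|---|---|
| Relay-optimal | $(1.707,\ 0.707)$ | 1.000 | 1.414 |
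| Joint | $(1,\ 1)$ | 1.172 | 1.172 |

## VI. Conclusion

We have quantified the value of coordinating sampling with updating in the limit of many sensors. With one relay, relay-optimal sampling loses at most the sharp factor $(1+\sqrt2)/2$, or $9/8$ when the capacity ratio is common to all sensors. Along a chain, the worst-case loss of hop-by-hop timetables grows as $\sqrt{3H/8}$. Accumulating upstream prices brings the loss arbitrarily close to $1/\ln^22$ or below, and no forward design guarantees less for all chain lengths.

We have not determined $\beta_H$ exactly for fixed $H$. In particular, $\beta_2$ is only located between $9/8$ and $(1+\sqrt2)/2$. The sharp constants for a fixed number of sensors also remain open.
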